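# Regret Decomposition for Bandit with Graph Feedback via a Single Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Zhang proved a regret decomposition theorem for bandits whose feedback graph is partitioned into blocks, and realized it as two families of explicit regret bounds. We give short, self-contained proofs of the theorem and of both families. The decomposition inequality is one mirror descent inequality on a product of two simplices. The explicit bounds, which account for most of the original proof, need no hierarchy of learners. One mirror descent on the arms, with the Bose–Einstein entropy as its potential, attains all of them. The resulting bounds hold for every time horizon, imply the original ones with their constants, and depend more sharply on the blocks.

## 1. Introduction

In *multi-armed bandit* (MAB), a player repeatedly chooses one of $N$ arms and sees only the loss of that arm. In *learning with expert advice*, the player sees every loss. Over $T$ rounds, the mini-max regrets are $\Theta(\sqrt{NT})$ and $\Theta(\sqrt{T\log N})$ respectively [AB09, FS97]. Mannor and Shamir [MS11] placed both games in one model, where a directed graph specifies which losses each arm reveals. Alon et al. [ACDK15] showed that the regret grows like $T^{1/2}$, $T^{2/3}$ or $T$ according as the graph is strongly observable, weakly observable or non-observable.

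He and Zhang [HZ22] sharpened the dependence on the graph by partitioning it. Their algorithm runs one learner on the set of blocks and another inside each block. Their main theorem is the following, stated formally as Theorem 4 below.

**Theorem 1 (Regret Decomposition Theorem [HZ22], informal).** *The regret of the two-level algorithm is at most the regret bound of the learner on blocks, plus the regret bound of the learner in the block of the best arm, plus the exploration costs at these two levels.*

The theorem yields concrete regret bounds only after it is *realized* with specific potentials and exploration rates [HZ22, Theorems 12 and 16]. This is the long part of their argument, occupying four further lemmas and three appendices. It combines Tsallis entropy with negative entropy, and local with global exploration. It also needs a separate stability argument for negative loss estimates, and different inner learners for dense and sparse blocks. This raises a question:

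> *How much of this machinery do the bounds require?*

We show that one mirror descent suffices, in two senses. First, we prove Theorem 1 for the original algorithm and arbitrary potentials by treating the two relevant learners as a single learner. The saving here is modest, since the original argument for this step is already short.

Second, we obtain the explicit bounds from a one-level algorithm. This is the main simplification. Suppose the partition has $s$ singleton blocks with a self-loop and $r$ strongly observable singleton blocks without one. Let the other blocks have sizes $n_k$ and fractional domination numbers $\delta_k$.

**Theorem 2 (informal version of Theorem 5).** *For every $T$, a single mirror descent on the arms has regret*

$$
O\Big(\Big(\sum_k\delta_k\log\big(1+n_k/\delta_k\big)\Big)^{1/3}T^{2/3}+\sqrt{sT}+\sqrt{T\log(1+r)}\Big).
$$

The idea is to match the potential to the observations that are cheap to obtain. Let $x$ be the current distribution on arms. Drawing an arm from $x$ and playing one of its in-neighbors reveals arm $i$ with probability at least $x(i)$. Spending mass $\tau_k\delta_k$ on a fractional dominating set adds $\tau_k$ for every arm of block $k$. So it is cheap to observe $i$ with probability proportional to $x(i)+\tau_k$. We use the potential whose inverse Hessian is proportional to $x(i)(x(i)+\tau_k)$. The variance term then reduces to a multiple of $\sum_i x(i)\le1$.

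The quantity $\delta_k\log(1+n_k/\delta_k)$ is both $O(\delta_k\log n_k)$ and at most $n_k$, so dense and sparse blocks are handled together. Section 5 recovers the upper bounds of [HZ22] for corrupted graphs, unions of dense graphs, graphs of bounded degree and hypercubes. Appendix A compares the constants.

**Related Works.** The closest later work is by Chen, He and Zhang [CHZ23]. They obtain regret $O(\sqrt{T\sum_k\log(1+n_k)})$ for disjoint cliques with self-loops. They keep the two levels and analyze them through an auxiliary continuous-time process. Our potential gives their upper bound in a few lines (Section 5.2). Eldowa et al. [EECC23] interpolate between bandits and experts on undirected strongly observable graphs by tuning the exponent of a Tsallis entropy. The recent one-level algorithms for weakly observable graphs in [TI24, LY26] aim at best-of-both-worlds guarantees, and their bounds retain factors of $\log N$.

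Several of our ingredients are borrowed:

- Lemma 3 is the standard analysis of mirror descent [NY83, ZL19]. The accounting of losses in Section 3 is that of [HZ22].
- Exploration by fractional domination is from [CHLZ21]. Exploration that depends on the current distribution appears in [HZ22], and earlier for decoupled bandits [AMS12, RS20].
- Arm-dependent learning rates and priors are familiar from multi-scale experts [BDHN17].
- Our estimator for a heavy arm without a self-loop is that of Zimmert and Lattimore [ZL19], with a different threshold and a shift that makes it nonnegative.

The Bose–Einstein entropy is a classical function. We are not aware of an earlier use of it for graph feedback.

## 2. Preliminaries

Logarithms are natural. We write $\Delta(I)$ for the probability simplex on a finite set $I$, $e_i$ for a standard basis vector, and $\mathbf 1$ for the all-ones vector. For a nonnegative vector $x$, let $x(I)=\sum_{i\in I}x(i)$ and let $|x|$ be its total mass.

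### 2.1. Graphs

Let $G=(V,E)$ be a directed graph, possibly with self-loops, on $N\ge2$ vertices. (With one arm the regret is zero.) Let $N_{\rm in}(i)$ be the set of in-neighbors of $i$. A vertex $i$ is *observable* if $N_{\rm in}(i)\neq\varnothing$. It is *strongly observable* if it has a self-loop or $N_{\rm in}(i)=V\setminus\{i\}$. A graph has either property when all its vertices do. An observable graph that is not strongly observable is *weakly observable*.

### 2.2. Bandit with Graph Feedback

Fix losses $\ell^{(1)},\dots,\ell^{(T)}\in[0,1]^V$. In round $t$, the player draws $A_t$ from a distribution $Z^{(t)}$ and sees $\ell^{(t)}(i)$ whenever $A_t\in N_{\rm in}(i)$. The regret against an arm $a$ is

$$
R_a(T)=\mathbf E\sum_{t=1}^T\langle\ell^{(t)},Z^{(t)}-e_a\rangle .
$$

We write $\mathbf E_t$ for expectation given the first $t-1$ rounds, and omit the superscript $t$ within a round. Let $q(i)=Z(N_{\rm in}(i))$ be the probability of observing $i$. When all $q(i)$ are positive, the usual estimator satisfies

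$$
\hat\ell(i)=\frac{\ell(i)\,\mathbf 1[A_t\in N_{\rm in}(i)]}{q(i)},\qquad \mathbf E_t\hat\ell=\ell,\qquad \mathbf E_t\hat\ell(i)^2\le\frac1{q(i)}. \tag{1}
$$

For a distribution $p$ and an exploration vector $g\ge0$ with $|g|\le1$, put $\operatorname{mix}(p,g)=(1-|g|)p+g$. Since losses lie in $[0,1]$,

$$
\langle\ell,\operatorname{mix}(p,g)\rangle\le\langle\ell,p\rangle+|g|. \tag{2}
$$

### 2.3. Optimization

A *potential* is a convex function $F$ that is twice differentiable, with positive definite Hessian, on the interior $\Omega$ of its domain. Its Bregman divergence and its *stability* are

$$
B_F(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle,\qquad
\operatorname{St}_F(x,z)=\sup_{y\in\Omega}\big\{\langle z,x-y\rangle-B_F(y,x)\big\}.
$$

A point $x^+\in\Omega$ attaining this supremum is the *unconstrained step* from $x$ with loss $z$. We write $\|z\|_A^2=z^{\mathsf T}Az$ and $\nabla^{-2}F=(\nabla^2F)^{-1}$.

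### 2.4. Online Stochastic Mirror Descent

Let $K$ be a compact convex subset of the domain of $F$, and let $D_F=\sup_KF-\inf_KF$. Mirror descent starts at $x^{(0)}\in\Omega$, sets $z^{(0)}=0$, and iterates

$$
x^{(t+1)}=\arg\min_{y\in K}\ \langle z^{(t)},y\rangle+B_F(y,x^{(t)}). \tag{3}
$$

The iterates are assumed to exist and lie in $\Omega$. The point $x^{(0)}$ need not belong to $K$, since step $0$ projects it onto $K$.

**Lemma 3.** *For every $u\in K$,*

$$
\sum_{t=1}^T\langle z^{(t)},x^{(t)}-u\rangle\le B_F(u,x^{(0)})+\sum_{t=1}^T\operatorname{St}_F(x^{(t)},z^{(t)}). \tag{4}
$$

*Whenever the unconstrained step $x^+$ exists,*

$$
\operatorname{St}_F(x,z)\le\frac12\sup_{y\in[x^+,x]}\|z\|^2_{\nabla^{-2}F(y)}. \tag{5}
$$

*Proof.* For consecutive iterates $x,x'$, first-order optimality in (3) gives

$$
\langle z,x'-u\rangle\le\langle\nabla F(x')-\nabla F(x),u-x'\rangle=B_F(u,x)-B_F(u,x')-B_F(x',x).
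$$

Add $\langle z,x-x'\rangle$ and sum over $t=0,\dots,T$. Since $\operatorname{St}_F(x,0)=0$, this proves (4).

By Taylor's theorem, $B_F(x^+,x)=\frac12\|x-x^+\|_A^2$, where $A=\nabla^2F(y)$ for some $y\in[x^+,x]$. Now (5) follows from $\langle z,v\rangle-\frac12\|v\|_A^2\le\frac12\|z\|_{A^{-1}}^2$. ∎

## 3. Regret Decomposition

This section recalls the algorithm of [HZ22] and proves its decomposition theorem.

### 3.1. Legal Partition

Let $V_1,\dots,V_m$ partition $V$, with $n_k=|V_k|$. Let $U_1$ index the singleton blocks and $U_2$ the others. The partition is *legal* if each singleton is strongly observable in $G$, and $G[V_k]$ is observable for each $k\in U_2$.

The arms then fall into three classes:

- $W$ is the union of the blocks indexed by $U_2$.
- $S$ consists of the singletons with a self-loop, and $s=|S|$.
- $\bar S$ consists of the singletons without a self-loop, and $r=|\bar S|$.

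For $k\in U_2$, let $\xi_k\in[0,1]^V$ have minimum mass among vectors supported on $V_k$ with $\xi_k(N_{\rm in}(i))\ge1$ for all $i\in V_k$. The *fractional domination number* of the block is $\delta_k=|\xi_k|$. It satisfies $1\le\delta_k\le n_k$.

### 3.2. The Algorithm

**Algorithm 1 ([HZ22]).** The algorithm maintains $Y\in\Delta([m])$ and, for each $k\in U_2$, a distribution $X_k\in\Delta(V_k)$. These start at the minimizers of potentials $\Psi$ and $\Phi_k$ on their simplices. Each round uses exploration vectors $g$ on $V$ and $g_k$ on $V_k$, which may depend on the past. For a singleton block, put $X_k=1$ and $g_k=0$.

1. Set $\tilde X_k=\operatorname{mix}(X_k,g_k)$, and $p(i)=Y(k)\tilde X_k(i)$ for $i\in V_k$. Play from $Z=\operatorname{mix}(p,g)$.
2. Form $\hat\ell$ by (1), and let $\hat\ell_k$ be its restriction to $V_k$. Set $\hat L(k)=\langle\hat\ell_k,\tilde X_k\rangle$ and $\hat L'=\hat L-c\mathbf 1$, where $c=\sum_{k:V_k\subseteq\bar S}Y(k)\hat L(k)$.
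3. Update $Y$ by (3) with potential $\Psi$ and loss $\hat L'$. For $k\in U_2$, update $X_k$ with potential $\Phi_k/\eta_k$ and loss $\hat\ell_k$, where $\eta_k>0$ is a step size.

Let $Y^+$ and $X_k^+$ be the corresponding unconstrained steps. As in [HZ22], the statement below presupposes that these steps and the estimators are well defined.

### 3.3. Regret Decomposition Theorem

**Theorem 4 ([HZ22, Theorem 8]).** *For $a\in V_k$, Algorithm 1 satisfies*

$$
\begin{aligned}
R_a(T)\le{}&D_\Psi+\sum_{t=1}^T\mathbf E\Big[\frac12\sup_{y\in[Y^+,Y]}\|\hat L'\|^2_{\nabla^{-2}\Psi(y)}+|g|\Big]\\
&+\frac{D_{\Phi_k}}{\eta_k}+\sum_{t=1}^T\mathbf E\Big[\frac{\eta_k}2\sup_{y\in[X_k^+,X_k]}\|\hat\ell_k\|^2_{\nabla^{-2}\Phi_k(y)}+|g_k|\Big].
\end{aligned}
$$

*Each bracket is evaluated in round $t$, and the second line is omitted if $k\in U_1$.*

The squares on the norms are missing from the printed statement in [HZ22]. They are present in the proposition from which it is derived and in the computations that use it.

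*Proof.* The pair $x=(Y,X_k)$ is one mirror descent on $\Delta([m])\times\Delta(V_k)$. Its potential is $F(x)=\Psi(Y)+\Phi_k(X_k)/\eta_k$ and its loss is $z=(\hat L',\hat\ell_k)$. Take $u=(e_k,e_a)$. The shift $c\mathbf 1$ cancels, so (1) and two uses of (2) give

$$
\mathbf E_t\langle z,x-u\rangle=\langle\ell,p-e_a\rangle+\langle\ell|_{V_k},X_k-\tilde X_k\rangle\ \ge\ \langle\ell,Z-e_a\rangle-|g|-|g_k|.
$$

Sum over $t$, take expectations, and apply (4) with $x^{(0)}=x^{(1)}$. This point minimizes $F$ on the product, so $B_F(u,x^{(0)})\le D_\Psi+D_{\Phi_k}/\eta_k$. The stability of $F$ is the sum of the stabilities of its two summands, and (5) bounds each. If $k\in U_1$, the second component of $x-u$ is zero and we drop that factor. ∎

## 4. Realization with a Single Potential

We now prove the explicit bounds. For a legal partition, define

$$
\bar\delta=\sum_{k\in U_2}\delta_k,\qquad
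\Lambda=\sum_{k\in U_2}\delta_k\log\Big(1+\frac{n_k}{\delta_k}\Big),\qquad
\mu_k=\sqrt{n_k}\sum_{h\in U_2}\sqrt{n_h}.
$$

Let $\kappa=1$ if $U_2=\varnothing$ and $\kappa=2$ otherwise. Let $\rho=2$ if $r=0$ and $\rho=5$ otherwise. The singleton blocks will contribute

$$
\Gamma=2\sqrt{\rho\kappa sT}+2\sqrt{7T\log(1+r)}.
$$

**Theorem 5.** *Fix a legal partition and $T\ge1$. For each of the following bounds, there is an algorithm that satisfies it for all loss sequences, all $k\in[m]$ and all $a\in V_k$:*

$$
\text{(a)}\quad R_a(T)\le\frac3{2^{1/3}}\big(\sqrt{\bar\delta}+\sqrt\Lambda\big)^{2/3}T^{2/3}+\Gamma,
$$

$$
\text{(b)}\quad R_a(T)\le3\big(\bar\delta^{1/3}+\mu_k^{1/3}\big)T^{2/3}+\Gamma .
$$

Part (a) implies all four bounds of [HZ22, Theorem 12], and part (b) implies both bounds of [HZ22, Theorem 16]; see Appendix A. The two parts are two tunings of Algorithm 2 below. The proof uses Lemma 3 but not Theorem 4.

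### 4.1. The Potential

For $\eta,\tau>0$, consider the scaled negative Bose–Einstein entropy on $[0,\infty)$:

$$
\phi_{\eta,\tau}(y)=\frac{y\log y-(y+\tau)\log(y+\tau)}{\eta\tau}.
$$

Its derivatives are

$$
\phi'(y)=\frac1{\eta\tau}\log\frac y{y+\tau},\qquad \phi''(y)=\frac1{\eta\,y(y+\tau)}.
$$

Give each arm $i$ positive parameters $\eta(i),\tau(i),w(i)$. We run (3) on $\Delta(V)$ with

$$
F(x)=\sum_{i\in V}\phi_{\eta(i),\tau(i)}(x(i)),\qquad x^{(0)}(i)=\tau(i)w(i). \tag{6}
$$

The iterates exist by continuity. Their coordinates are positive because $\phi'(0+)=-\infty$.

**Lemma 6.** *If all $z^{(t)}$ are nonnegative, then for every arm $a$,*

$$
\begin{aligned}
\sum_{t=1}^T\langle z^{(t)},x^{(t)}-e_a\rangle\le{}&\frac{\log(1+1/w(a))}{\eta(a)\tau(a)}+\sum_i\frac{\log(1+w(i))}{\eta(i)}\\
&+\frac12\sum_{t=1}^T\sum_i\eta(i)\,x^{(t)}(i)\big(x^{(t)}(i)+\tau(i)\big)z^{(t)}(i)^2 .
\end{aligned}
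$$

*Proof.* We bound the two terms of (4). In one coordinate, for $u\ge0$,

$$
\begin{aligned}
\eta\tau\,B_\phi(u,\tau w)&=u\log\frac{u}{u+\tau}+u\log\Big(1+\frac1w\Big)+\tau\log\frac{\tau(1+w)}{u+\tau}\\
&\le u\log(1+1/w)+\tau\log(1+w).
\end{aligned}
$$

Applying this to the coordinates of $e_a$ gives the first line of the bound.

The function $\phi'$ is an increasing bijection from $(0,\infty)$ to $(-\infty,0)$. For $z\ge0$, the equation $\nabla F(x^+)=\nabla F(x)-z$ for the unconstrained step therefore has a solution with $0<x^+\le x$. Since $1/\phi''$ is increasing, the supremum in (5) is attained at $x$. This gives the second line. ∎

### 4.2. The Algorithm

The free parameters are an exploration rate $\gamma\in(0,\frac12]$ and numbers $\tau_k,w_k>0$ for $k\in U_2$. Put $P=1+\sum_{k\in U_2}\tau_k\delta_k$, and use the following values in (6).

| arm $i$ | $\tau(i)$ | $w(i)$ | $\eta(i)$ |
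|---|---|---|---|
| $i\in V_k$, $k\in U_2$ | $\tau_k$ | $w_k$ | $\eta_W=2\gamma^2/P$ |
| $i\in S$ | $1/s$ | $1$ | $\eta_S=2\sqrt{s/(\rho\kappa T)}$ |
| $i\in\bar S$ | $1$ | $1/r$ | $\eta_{\bar S}=2\sqrt{\log(1+r)/(7T)}$ |

Terms that refer to an empty class are omitted throughout. In particular, if $W=\varnothing$ there is no exploration, and we set $\gamma=0$. For each $i\in W$, fix an in-neighbor $\pi(i)$ in the block of $i$.

**Algorithm 2.** In each round, let $x$ be the current iterate.

1. Play from $Z=\operatorname{mix}(x,g)$, where
$$
g=\frac\gamma P\Big(\sum_{i\in W}x(i)\,e_{\pi(i)}+\sum_{k\in U_2}\tau_k\xi_k\Big).
$$
2. Call an arm $j$ *heavy* if $j\in\bar S$ and $x(j)>3/4$. There is at most one. If there is none, set $z=\hat\ell$. If $j$ is heavy, set
$$
z(j)=1,\qquad z(i)=\hat\ell(i)+\frac{(1-\ell(j))\,\mathbf 1[A_t\ne j]}{q(j)}\quad(i\ne j).
$$
3. Update $x$ by (3) with loss $z$.

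Step 2 uses only observed losses, since $j$ is observed exactly when $A_t\ne j$. In both cases $z\ge0$, and $\mathbf E_tz$ equals either $\ell$ or $\ell+(1-\ell(j))\mathbf 1$. Also $|g|\le\gamma$ by the definition of $P$. Hence (2) gives

$$
R_a(T)\le\gamma T+\mathbf E\sum_{t=1}^T\langle z^{(t)},x^{(t)}-e_a\rangle. \tag{7}
$$

### 4.3. The Variance

**Lemma 7.** *Let $v(i)=x(i)(x(i)+\tau(i))\,\mathbf E_tz(i)^2$. In every round,*

$$
v(W)\le P/\gamma,\qquad v(S)\le\rho\kappa,\qquad v(\bar S)\le7 .
$$

*Proof.* Let $M=\max_{i\in\bar S}x(i)<1$, with $M=0$ if $r=0$. Define the positive numbers

$$
b(i)=\begin{cases}\frac\gamma P\,(x(i)+\tau(i)),&i\in W,\\ x(i)/\kappa,&i\in S,\\ 1-M,&i\in\bar S.\end{cases}
$$

For $i\in W\cup S$, the player chooses an in-neighbor of $i$ outside $\bar S$ with probability at least $b(i)$. This follows from the definition of $g$ if $i\in W$, and from the self-loop and $Z\ge x/\kappa$ if $i\in S$. Such a choice also reveals every arm of $\bar S$. For $j\in\bar S$, we have $g(j)=0$, so $q(j)=1-Z(j)\ge1-M$. Therefore

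$$
q(i)\ge b(i)\quad\text{and}\quad q(j)\ge b(i)\qquad\text{for all }i\in V,\ j\in\bar S .
$$

If no arm is heavy, then $M\le3/4$ and $\mathbf E_tz(i)^2\le1/b(i)$. Thus

$$
v(W)\le\frac P\gamma x(W),\qquad v(S)\le\kappa(x(S)+1)\le2\kappa,\qquad v(\bar S)\le\frac{1+M}{1-M}\le7 .
$$

If $j$ is heavy, then $\rho=5$, and $\mathbf E_tz(i)^2\le2/q(i)+2/q(j)\le4/b(i)$ for $i\ne j$. These other arms have total mass $1-M<1/4$, and $v(j)\le2$. Thus

$$
v(W)\le\frac{4P}\gamma x(W)\le\frac P\gamma,\qquad v(S)\le4\kappa\Big(\frac14+1\Big)=5\kappa,\qquad v(\bar S)\le2+4\Big(\frac14+1\Big)=7. \qquad\blacksquare
$$

### 4.4. Proof of Theorem 5

Put

$$
H_a=\sum_{k\in U_2}n_kw_k+\mathbf 1[a\in W]\,\frac{\log(1+1/w(a))}{\tau(a)} .
$$

Insert Lemmas 6 and 7 into (7), and group the terms by class. We use $\log(1+w)\le w$ on $W$, $\log2\le1$ on $S$, and $(1+1/r)^r\le1+r$ on $\bar S$. This gives

$$
\begin{aligned}
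R_a(T)\le{}&\gamma T+\Big(\frac{H_a}{\eta_W}+\frac{\eta_WPT}{2\gamma}\Big)+\Big(\frac{2s}{\eta_S}+\frac{\eta_S\rho\kappa T}2\Big)+\Big(\frac{2\log(1+r)}{\eta_{\bar S}}+\frac{7\eta_{\bar S}T}2\Big)\\
={}&2\gamma T+\frac{PH_a}{2\gamma^2}+\Gamma .
\end{aligned}\tag{8}
$$

If $U_2=\varnothing$, only $\Gamma$ is present and we are done. Otherwise we choose the parameters as follows.

*Part (a).* Take

$$
w_k=\frac{\delta_k}{n_k},\qquad \tau_k=\frac{\log(1+n_k/\delta_k)}{\sqrt{\bar\delta\Lambda}},\qquad \gamma^3=\frac{(\sqrt{\bar\delta}+\sqrt\Lambda)^2}{2T}.
$$

Then $P=1+\sqrt{\Lambda/\bar\delta}$ and $H_a\le\bar\delta+\sqrt{\bar\delta\Lambda}$, so $PH_a\le2\gamma^3T$. Hence (8) is at most $3\gamma T+\Gamma$, which is (a).

*Part (b).* Take

$$
w_k=\bar\delta/\mu_k,\qquad \tau_k=1/\bar\delta,\qquad \gamma^3=\bar\delta/T .
$$

Then $P=2$ and $\sum_{h\in U_2}n_hw_h=\bar\delta$. For $a\in V_k$, (8) is therefore at most

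$$
\gamma T\big(3+\log(1+\mu_k/\bar\delta)\big)+\Gamma .
$$

Since $\log(1+y)\le3\log(1+y^{1/3})\le3y^{1/3}$, this gives (b).

In both parts the claimed bound is at least $3\gamma T$. If the prescribed $\gamma$ exceeds $1/2$, the bound exceeds $T$ and holds for any algorithm. ∎

### 4.5. Remark on Realization

Theorem 5 attains the bounds of [HZ22] with a different algorithm. It makes no claim about their particular choice of Tsallis and negative entropies. In Algorithm 2, the blocks only determine the exploration vector and the parameters of the arms.

The tuning in part (b) does not depend on the comparator $a$. The tuning in [HZ22, Appendix D] uses the size of the comparator's block.

## 5. Applications

We have $\bar\delta\log2\le\Lambda\le|W|$ and $\bar\delta\le|W|$. The first term of Theorem 5(a) is therefore $O(\Lambda^{1/3}T^{2/3})$, and it is at most $3(2|W|)^{1/3}T^{2/3}$.

### 5.1. $C$-corrupted Strongly Observable Graphs

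**Corollary 8.** *If $G$ is weakly observable and at most $C$ of its vertices are not strongly observable, its mini-max regret is at most $3(4C)^{1/3}T^{2/3}+O(\sqrt{NT})$.*

*Proof.* Form one block from these vertices and one in-neighbor of each, and make all other vertices singletons. The block has between $2$ and $2C$ vertices. It induces an observable graph, because each added vertex has a self-loop or is observed by every other vertex. Apply Theorem 5(a). ∎

For large $T$, this is below the bound $9(4C)^{1/3}T^{2/3}$ of [HZ22].

### 5.2. Union of Dense Graphs

**Corollary 9.** *A disjoint union of loopless cliques or complete bipartite graphs, of sizes $n_k\ge2$, has mini-max regret $O\big((\sum_k\log n_k)^{1/3}T^{2/3}\big)$.*

*Proof.* Use the components as blocks. Each has $\delta_k\le2$. ∎

Lemma 6 also gives the upper bound of [CHZ23] for disjoint cliques *with* self-loops. Play $Z=x$ and use $z=\hat\ell$. Put $\lambda=\sum_k\log(1+n_k)$. On the clique $V_k$, take $w=1/n_k$ and $\tau=\tau_k=\log(1+n_k)/\lambda$, with a common rate $\eta$. The first line of Lemma 6 is at most $2\lambda/\eta$. Since $q(i)=x(V_k)$ on $V_k$, the expectation of the second line is at most $\frac{\eta T}2(1+\sum_k\tau_k)=\eta T$. Optimizing $\eta$ gives regret at most $2\sqrt{2\lambda T}$.

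### 5.3. Graphs with Bounded Degree and Hypercubes

**Corollary 10.** *Every observable graph has mini-max regret at most $3(2N)^{1/3}T^{2/3}$. If every in-degree is at least $d\ge1$, the mini-max regret is $O\big((\frac Nd\log(1+d))^{1/3}T^{2/3}\big)$.*

*Proof.* Use $V$ as the only block, so that $\Gamma=0$. This gives the first claim. For the second, the constant vector $1/d$ shows that $\delta_1\le N/d$, and $\delta\log(1+N/\delta)$ is increasing in $\delta$. ∎

The first claim contains the upper bound of [HZ22] for graphs of bounded degree. The second gives their bound for the $d$-dimensional hypercube without constructing a partition of it.

## 6. Conclusions and Future Work

The decomposition inequality of He and Zhang is a mirror descent bound on a product of simplices. Their explicit bounds follow from one potential, whose curvature matches the observation probabilities that the graph provides cheaply.

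We have not addressed how to find a partition minimizing $\Lambda$. We also do not know for which weakly observable graphs that minimum determines the mini-max regret up to a constant factor.

## Appendix A. Comparison with the Bounds of He and Zhang

We check that Theorem 5 implies the bounds of [HZ22] with their printed constants. Those bounds are stated for sufficiently large $T$. Put

$$
A=\Big(|U_2|\sum_{k\in U_2}\delta_k^2\Big)^{1/2},\qquad B=\sum_{k\in U_2}\delta_k\log n_k .
$$

Cauchy–Schwarz gives $\bar\delta\le A$. Since $1+n_k/\delta_k\le\frac32n_k$, we have $\Lambda\le B+\bar\delta\log\frac32$. As $(\log\frac32)^{1/3}<\frac34$, it follows that

$$
(\sqrt{\bar\delta}+\sqrt\Lambda)^{2/3}\le\bar\delta^{1/3}+\Lambda^{1/3}\le\tfrac74A^{1/3}+B^{1/3}. \tag{9}
$$

We also have

$$
2\sqrt{7\log(1+r)}\le2\sqrt{10\log r}+\begin{cases}1,&r\ge2,\\4.5,&r=1.\end{cases} \tag{10}
$$

The case $r=1$ is numerical. For $r\ge2$, the square of the left side is at most $28\log r+11.4$, and the square of the right side is at least $40\log r+11.5$.

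**Theorem 12 of [HZ22].** There are four cases.

1. *$U_2=\varnothing$ and $r=0$.* Their bound is $2\sqrt{2sT}$, which equals $\Gamma$.

2. *$U_2=\varnothing$ and $r\ge1$.* Their bound is $(4\sqrt{6s}+2\sqrt{10\log r}+1)\sqrt T$. Ours is $(2\sqrt{5s}+2\sqrt{7\log(1+r)})\sqrt T$. For $r\ge2$, apply (10). For $r=1$, we have $s\ge1$, so $2\sqrt{5s}+4.5\le9\sqrt s\le4\sqrt{6s}$.

3. *$U_2\ne\varnothing$ and $r=0$.* Their bound is $\frac3{2^{1/3}}(2A^{1/3}+B^{1/3})T^{2/3}+4\sqrt{sT}$. It follows from (9) and $\Gamma=4\sqrt{sT}$.

4. *$U_2\ne\varnothing$ and $r\ge1$.* Their bound is
$$
\Big(6\cdot2^{1/3}A^{1/3}+\frac3{2^{1/3}}B^{1/3}\Big)T^{2/3}+\big(4\sqrt{6s}+2\sqrt{10\log r}\big)\sqrt T
$$
plus nonnegative terms. By (9) and $A\ge1$, our $T^{2/3}$ term is smaller by at least $3T^{2/3}$. By (10), $\Gamma$ exceeds the displayed $\sqrt T$ term by at most $4.5\sqrt T$. So our bound is smaller for $T\ge12$. For $T<12$, their bound exceeds $T$.

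**Theorem 16 of [HZ22].** Here $U_2\ne\varnothing$ and $a\in V_k$. For $r=0$, their bound is

$$
\big(3(2\mu_k)^{1/3}+3\cdot2^{2/3}A^{1/3}\big)T^{2/3}+4\sqrt{sT}.
$$

For $r\ge1$, it is

$$
\big(3(2\mu_k)^{1/3}+6\cdot2^{1/3}A^{1/3}\big)T^{2/3}+4\sqrt{6sT}+2\sqrt{10T\log(1+r)}
$$

plus nonnegative terms. Since $\bar\delta\le A$, the bound of Theorem 5(b) is no larger, term by term, in both cases.
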